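# Don't Ask for the Condition Number: Blind Acceleration of Loopless SVRG and Its Sharp Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopless SVRG attains the complexity $\mathcal O((n+\kappa)\log\frac1\varepsilon)$ without being told the condition number $\kappa$, whereas loopless Katyusha must be tuned to $\kappa$. We determine how much acceleration is available to *oblivious* methods, whose coefficients and coin flips are fixed before the problem is seen. The answer is an additive law. Up to absolute constants, the cost of meeting accuracy targets $\varepsilon_j$ simultaneously for the condition numbers $\kappa_j=4^jn$ is $\sum_j\sqrt{n\kappa_j}\log\frac1{\varepsilon_j}$. The upper bound is attained by attaching one extrapolation step to the coin flip of loopless SVRG. The lower bound allows arbitrary sampling, unlimited memory and proximal steps. It follows that, for nondecreasing $h$, the optimal accelerated complexity is attainable up to a factor $h(\min\{\log\frac\kappa n,\log\log\frac1\varepsilon\})$ if and only if $\sum_m1/h(m)<\infty$. Oblivious acceleration is therefore possible, contrary to a published impossibility claim, but it is never free. Finally, we show that $b$ yes/no tests reduce its price by a factor $\Theta(2^b)$, until the price is constant.

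## 1 Introduction

Many supervised learning models are trained by solving the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

We work under two standard assumptions and write $\kappa=L/\mu$.

**Assumption 1.1** ($L$-smoothness). Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 1.2** ($\mu$-strong convexity). The function $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.

**Loopless methods.** `SVRG` [10] solves (1) with $\mathcal O((n+\kappa)\log\frac1\varepsilon)$ component gradients. `Katyusha` [1] improves this to

$$\mathcal O\big((n+\sqrt{n\kappa})\log\tfrac1\varepsilon\big),\tag{2}$$

which is essentially optimal for ill-conditioned problems [20]. Kovalev, Horváth and Richtárik [11] replaced the outer loops of both methods by a coin flip, obtaining `L-SVRG` (see also [8]) and `L-Katyusha`. A main attraction of `L-SVRG` is that its parameters depend only on $n$ and $L$. It neither knows nor estimates $\mu$, yet it benefits from whatever value $\mu$ has. `L-Katyusha` lacks this property. Can any accelerated method have it?

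**Acceleration without $\mu$.** One approach is to monitor the run and react to it [16, 18, 17, 12, 21, 23]. For $n=1$ this recovers the optimal complexity [12]. Much less is settled for methods that, like `L-SVRG`, use no feedback.

Arjevani and Shamir [5] called such methods oblivious and stated that they cannot accelerate unless $\mu$ is given. Arjevani [4, Theorem 2] stated the corresponding lower bound $\tilde\Omega(n+\kappa\log\frac1\varepsilon)$ for finite sums. However, the proof in [4] establishes its key inequality only for $\mu\in(L-\delta,L)$, where $\delta$ depends on the method and the iteration count. In the opposite direction, Fercoq and Qu [7] restarted accelerated coordinate descent along a fixed sequence of periods. Their complexity exceeds the tuned one by a factor of order $\log\kappa+\log\log\frac1\varepsilon$. To our knowledge, it has remained open which overheads are necessary.

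## 2 Contributions

Fix $n$ and $L$. For $j\ge1$, let $\mathcal P_j$ be the class of problems satisfying our assumptions with $\kappa\le4^jn$. A problem includes a starting point $x^0$ different from its minimizer $x^*$. We measure the relative error

$$\operatorname{err}(x)=\frac{f(x)-f(x^*)}{f(x^0)-f(x^*)}.$$

By (2), a method that is told $j$ reaches error $2^{-t}$ on $\mathcal P_j$ at cost $\mathcal O(n2^jt)$.

**An additive law.** Suppose one oblivious method must reach error $2^{-t_j}$ on $\mathcal P_j$ for every $j$. We prove (Theorem 4.5) that the least possible cost is

$$\Theta\Big(n\sum_j2^jt_j\Big).\tag{3}$$

Thus work done for one scale of the condition number cannot be shared with the other scales, beyond a constant factor.

**The sharp price of not knowing $\mu$.** Let $j(\kappa)$ and $r(\varepsilon)$ be the least positive integers with $\kappa\le4^{j}n$ and $2^{-2^{r}}\le\varepsilon$. For $\varepsilon\le\frac12$, the bound (2) is of order $n2^{j+r}$. For nondecreasing $h$, we show (Theorem 4.6) that an oblivious method can attain

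$$\mathcal O\Big((n+\sqrt{n\kappa})\log\tfrac1\varepsilon\cdot h\big(\min\{j(\kappa),r(\varepsilon)\}\big)\Big)
\quad\text{if and only if}\quad\sum_{m\ge1}\frac1{h(m)}<\infty .$$

For example, $h(m)=m\log^2(m+2)$ is possible and $h(m)=m\log(m+2)$ is not. The lower bounds stated in [5, 4] therefore fail for large $\kappa$, although (2) itself is out of reach.

**A simple method suffices.** The upper bounds are attained by `L-SVRG` with one extra term. A single schedule, depending only on $n$ and $h$, works for all $\mu$ and $\varepsilon$. It uses no restarts, function values or stopping tests.

**The value of feedback.** If we only know that $\kappa\le4^Jn$, the optimal overhead at high accuracy with $b\le\log_2J$ yes/no tests is $\Theta(J/2^b)$ (Theorem 5.3). The lower bound holds even if the tests are answered by someone who knows the whole problem. Gradient norm comparisons attain it.

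**Ideas taken from earlier work.** With a constant parameter, our recursion is a change of variables in `ANITA` [13] with its $\mu$-term removed, and it is close to `MiG` [22]. Extrapolating between `SVRG` epochs appears in `Katyusha X` [2]. Dividing time among guesses follows [14, 7]. Representing oblivious methods by polynomials is the approach of [5, 6, 4]. Our Lemma 4.3 is a mean-square relative of the lower bounds of Ivanov and Totik [9] for fast decreasing polynomials, where a similar summability condition occurs. We prove the version we need directly.

**Notation.** We write $f^*=f(x^*)$ and $\ln_+u=\max\{\ln u,0\}$. Expectation conditional on the history before iteration $k$ is $\mathrm E_k$, and total expectation is $\mathrm E$.

## 3 Blind Katyusha (`B-Katyusha`)

**The algorithm.** Algorithm 1 takes ordinary `SVRG` steps. When the coin calls for a new reference point, the method also extrapolates away from the old one. For $n=1$ it is Nesterov's method with momentum $1-\theta_k$.

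> **Algorithm 1** Blind Katyusha (`B-Katyusha`)
>
> **Parameters:** $\eta=\frac1{3L}$, $p=\frac1n$, a sequence $\theta_k\in[0,1]$
>
> **Initialization:** $w^0=x^0$
>
> **for** $k=0,1,2,\dots$
>
> 1. Sample $i$ uniformly and set $g^k=\nabla f_i(x^k)-\nabla f_i(w^k)+\nabla f(w^k)$.
> 2. Set $y^k=x^k-\eta g^k$.
> 3. Using an independent coin, set
> $$(x^{k+1},w^{k+1})=\begin{cases}\big(y^k+(1-\theta_k)(y^k-w^k),\;y^k\big)&\text{with probability }p,\\(y^k,\;w^k)&\text{with probability }1-p.\end{cases}$$

The output after $k$ iterations is $w^k$. The expected number of component gradients used is at most $n+3k$, including the computation of $\nabla f(w^k)$.

**Convergence theory.** We track the energy $\mathcal E^k=\mathcal W^k+\mathcal K^k$, where

$$\mathcal W^k=f(w^k)-f^*,\qquad\mathcal K^k=\frac p{2\eta}\|x^k-w^k\|^2 .$$

It involves neither $\mu$ nor $\theta_k$, and $\mathcal E^0=f(x^0)-f^*$. Four lemmas lead to the theorems. All lemmas in the paper are proved in the supplementary material. The first describes a single gradient step.

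**Lemma 3.1.** For $\tau\in[0,\frac12]$ and $v=(1-\tau)w^k+\tau x^*$,

$$\mathrm E_k\Big[f(y^k)-f^*+\frac1{2\eta}\|y^k-v\|^2\Big]\le(1-\tau)\mathcal W^k+\frac1{2\eta}\|x^k-v\|^2 .$$

Taking $\tau=0$ shows that no choice of momentum can increase the expected energy.

**Lemma 3.2.** For every $\theta_k\in[0,1]$, we have $\mathrm E_k[\mathcal E^{k+1}+p\theta_k\mathcal K^{k+1}]\le\mathcal E^k$.

Taking $\tau=\theta_k$ controls the other part of the energy. Put

$$\mathcal Z_\theta^k=\frac p{2\eta}\|x^k-(1-\theta)w^k-\theta x^*\|^2.$$

**Lemma 3.3.** If $\theta_k=\theta\le\frac12$, then $\mathrm E_k[\mathcal W^{k+1}+\mathcal Z_\theta^{k+1}]\le(1-p\theta)\mathcal W^k+\mathcal Z_\theta^k$.

A *window of level $j$* is a block of $16n2^j$ consecutive iterations with $\theta_k=2^{-j}$. Such a window makes progress on all of $\mathcal P_j$, whatever happened before it.

**Lemma 3.4.** On a problem in $\mathcal P_j$, a window of level $j$ multiplies the expected energy by at most $\frac12$.

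**Theorem 3.5.** Let $t_1,t_2,\dots$ be nonnegative integers, finitely many of them nonzero. Run Algorithm 1 with $t_j$ windows of each level $j$, in any order. For every $j$ and every problem in $\mathcal P_j$, the output satisfies $\mathrm E[\operatorname{err}]\le2^{-t_j}$. The expected cost is at most $n+48n\sum_j2^jt_j$.

*Proof.* By Lemma 3.4, each window of level $j$ halves the expected energy. By Lemma 3.2, no other iteration increases it. Finally, $\operatorname{err}(w^k)\le\mathcal E^k/\mathcal E^0$. ∎

We now build one infinite schedule. Let $h:\{1,2,\dots\}\to[1,\infty)$ satisfy $\sum_m1/h(m)\le1$. Assign to each pair $(j,r)$ of positive integers the key

$$X(j,r)=2^{j+r}\min\{h(j),h(r)\}.$$

List the pairs by nondecreasing key. For each pair $(j,r)$ in turn, run $2^r$ windows of level $j$.

**Theorem 3.6.** With this schedule, for every problem and every $\varepsilon\le\frac12$,

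$$\mathrm E[\operatorname{err}(w^k)]\le\varepsilon\qquad\text{for all }k\ge64n\,X\big(j(\kappa),r(\varepsilon)\big).$$

*Proof.* Fix $X>0$. For each $j$, the numbers $2^{j+r}$ with $2^{j+r}h(j)\le X$ sum to at most $2X/h(j)$. The same holds with $j$ and $r$ exchanged. Hence $\sum2^{j+r}\le4X$ over all pairs with key at most $X$, and these pairs are finished within $64nX$ iterations. The pair $(j(\kappa),r(\varepsilon))$ multiplies the expected energy by at most $\varepsilon$, and no other iteration increases it. ∎

**Discussion.** With $h(m)=m(m+1)$, the same run satisfies both of the bounds

$$\mathcal O\big(\sqrt{n\kappa}\,\log^2(\kappa/n)\log\tfrac1\varepsilon\big)\qquad\text{and}\qquad\mathcal O\big(\sqrt{n\kappa}\,\log\tfrac1\varepsilon\,(\log\log\tfrac1\varepsilon)^2\big)$$

for $\kappa\ge2n$ and $\varepsilon\le\frac1{16}$. The first is a linear rate, accelerated up to logarithms. The second has the optimal dependence on $n$ and $\kappa$.

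Strong convexity enters only through the growth condition $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$. Both theorems hold under this weaker condition: in each window, take $x^*$ to be the minimizer nearest to the reference point at the start of that window.

## 4 The Price of Obliviousness

**The methods.** We now describe the class within which Algorithm 1 is optimal.

**Definition 4.1.** An *oblivious method* draws a bounded number of calls $N$, indices $i_1,\dots,i_N$, parameters $\gamma_1,\dots,\gamma_N\ge0$ and real coefficients $c_{kl}$. Their joint law is arbitrary, but depends on the problem only through $n$ and $L$. The method computes

$$v_k=x^0+\sum_{l<k}c_{kl}G_l,\qquad G_k=\nabla f_{i_k}\big(\operatorname{prox}_{\gamma_kf_{i_k}}(v_k)\big),$$

and outputs $v_{N+1}$. Its *cost* is $\mathrm E[N]$. When $n=1$ we require $\gamma_k=0$.

A *method with $b$ tests* and cost at most $T$ consists of $2^b$ oblivious methods on a common probability space, each of cost at most $T$, and a rule that selects one of their outputs. The rule may depend on the entire problem and on all random choices.

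A call with $\gamma_k=0$ returns a gradient. A call with $\gamma_k>0$ gives the proximal point $v_k-\gamma_kG_k$. The case $b=0$ includes `L-SVRG`, `L-Katyusha`, `SAGA`, Algorithm 1, shuffling methods, and prescribed stepsize, momentum or restart schedules. A scheme that branches on $b$ comparisons becomes oblivious once their answers are fixed, so it is a method with $b$ tests.

**Lower bound theory.** Let $\alpha_S$ be the arcsine law on $[-S,S]$, with density $1/(\pi\sqrt{S^2-s^2})$, and set $S_j=2^{j-1}$. For a real polynomial $q$, define

$$\delta_j(q)=\int q\Big(\frac1{1+s^2}\Big)^2\,d\alpha_{S_j}(s).$$

The first lemma bounds the errors of a method on all the classes $\mathcal P_j$ in terms of one polynomial.

**Lemma 4.2.** Fix an index $i^\circ$ and an integer $\bar N$. There are least squares problems $P_j\in\mathcal P_j$, $j\ge1$, with the following property. Fix the random choices of an oblivious method with $N\le\bar N$, and let $D$ be its number of calls to $f_{i^\circ}$. Then there is a real polynomial $q$, with $\deg q\le D$ and $q(0)=1$, such that for every $j$ the error on $P_j$ is at least $\delta_j(q)/2$.

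The second lemma shows that each scale uses up its own share of the degree.

**Lemma 4.3.** If $\deg q\le D$ and $q(0)=1$, then

$$\sum_{j\ge1}S_j\ln_+\frac1{\pi\delta_j(q)}\le4\pi D .$$

**Theorem 4.4.** For every method with $b\ge0$ tests and cost at most $T$, there are least squares problems $P_j\in\mathcal P_j$ on which its errors $\operatorname{err}_j$ satisfy

$$\sum_{j\ge1}2^j\,\mathrm E\Big[\ln_+\frac1{2\pi\operatorname{err}_j}\Big]\le\frac{8\pi\,2^b\,T}n.\tag{4}$$

*Proof.* Together, the $2^b$ oblivious methods make at most $2^bT$ calls in expectation. Some index $i^\circ$ therefore receives at most $2^bT/n$ calls in expectation. Apply Lemma 4.2 with this index and a common bound $\bar N$.

For each of the $2^b$ methods and each outcome, Lemma 4.3 bounds $\sum_j2^j\ln_+\frac1{2\pi\operatorname{err}_j}$ by $8\pi D$. For each $j$, the term belonging to the selected output is at most the sum of the corresponding nonnegative terms over all $2^b$ methods. Summing and taking expectations gives (4). ∎

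Combining the two sides proves (3).

**Theorem 4.5** (additive law). Let $t_j\ge6$ be integers, given for $j$ in a finite nonempty set of levels. Let $T^*$ be the infimum of the costs of oblivious methods that guarantee $\mathrm E[\operatorname{err}]\le2^{-t_j}$ on $\mathcal P_j$ for each of these $j$. Then

$$\frac n{73}\sum_j2^jt_j\;\le\;T^*\;\le\;49\,n\sum_j2^jt_j .$$

*Proof.* The upper bound is Theorem 3.5. For the lower bound, Jensen's inequality and $2\pi<8$ give

$$\mathrm E\Big[\ln_+\frac1{2\pi\operatorname{err}_j}\Big]\ge(t_j-3)\ln2\ge\frac{t_j\ln2}2 .$$

Insert this in (4) with $b=0$, and note that $16\pi/\ln2<73$. ∎

Call an overhead $H(j,r)$ *attainable* if there is a constant $C$ with the following property. For every budget $T$, some oblivious method of cost at most $T$ guarantees $\mathrm E[\operatorname{err}]\le2^{-2^r}$ on $\mathcal P_j$ for all pairs $(j,r)$ with $Cn2^{j+r}H(j,r)\le T$. The method may depend on the budget.

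**Theorem 4.6.** Let $h:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. Each of the overheads $h(j)$, $h(r)$ and $h(\min\{j,r\})$ is attainable if and only if $\sum_m1/h(m)<\infty$.

*Proof.* If the series converges, multiply $h$ by a constant and apply Theorem 3.6. This attains the smallest of the three overheads, and hence all three.

Conversely, suppose that $h(r)$ is attainable. Fix $R\ge3$ and take $T$ large. For $3\le r\le R$, let $j_r\ge1$ be the largest $j$ with $Cn2^{j+r}h(r)\le T$. Since $h$ is nondecreasing, the $j_r$ are distinct. Theorem 4.5 with $t_{j_r}=2^r$ yields

$$T\ge\frac n{73}\sum_{r=3}^R2^{j_r+r}\ge\frac T{146\,C}\sum_{r=3}^R\frac1{h(r)}.$$

As $R$ is arbitrary, the series converges.

If $h(j)$ is attainable, choose for each $j\le R$ the largest $r_j$ with $Cn2^{j+r_j}h(j)\le T$. For large $T$ all $r_j\ge3$, and the same calculation applies with $t_j=2^{r_j}$. Finally, if $h(\min\{j,r\})$ is attainable, then so is $h(j)$. ∎

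**Discussion.** The additive law explains the difference between the two methods of [11]. With budget $T$, `L-SVRG` promises $t_j\approx T/(n4^j)$. The sum in (3) is then geometric, so all these promises fit in one budget. The rate (2) would promise $t_j\approx T/(n2^j)$, and every level would then claim a constant fraction of the budget.

Inequality (4) controls the logarithm of the error, so it also limits guarantees that hold only with constant probability. This matters because random stepsizes can accelerate typical runs without reducing the expected error [3]. For the guarantees in expectation in Theorems 4.5 and 4.6, dimension two is enough, since the error on $P_j$ is a weighted average of errors on planar problems in $\mathcal P_j$.

The lower bound has two limits of scope. For $n\ge2$ its components are convex but not individually strongly convex. It also does not cover methods whose coefficients depend on unboundedly many bits of feedback, such as conjugate gradients.

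## 5 Acceleration with a Few Tests

Suppose we know only that the problem lies in $\mathcal P_J$. Set $\bar\kappa=2n4^J$, fix $K\ge2^{J+1}\log_2\bar\kappa$, and put $t_j=K/2^j$. The condition on $K$ places us in the high-accuracy regime:

$$2^{-t_j}\le\bar\kappa^{-2}\quad\text{and}\quad t_j\ge6\qquad(1\le j\le J).\tag{5}$$

A method is *$K$-accurate* if, for every $j\le J$ and every problem in $\mathcal P_j$, its error is at most $2^{-t_j}$ with probability at least $\frac34$. A method that is told $\mu$ achieves this at cost $\mathcal O(nK)$.

**The algorithm.** Plain bisection on $\mu$ is not valid, because fast progress does not prove that a problem is well conditioned. However, fast progress does produce a point that already meets the targets of much worse conditioned classes. Either answer to a test therefore removes about half of the levels.

> **Algorithm 2** `B-Katyusha` with $b$ tests
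>
> **Initialization:** $j_-=1$, $j_+=J$, $\hat x=x^0$
>
> **repeat** at most $b$ times, while $m=j_+-j_-+1\ge9$:
>
> 1. Set $\sigma=\lfloor\sqrt m\rfloor$ and $j=j_+-\lfloor(m+\sigma)/2\rfloor$.
> 2. Run Algorithm 1 from $x^0$ for $\lceil4t_{j+\sigma}\rceil$ windows of level $j$, obtaining $w$.
> 3. If $\|\nabla f(w)\|^2\le2^{-2t_{j+\sigma}}\|\nabla f(x^0)\|^2$, set $\hat x=w$ and $j_+=j+\sigma-1$. Otherwise set $j_-=j+1$.
>
> **Output:** the result of Algorithm 1 started from $\hat x$, with $\lceil t_j\rceil+3$ windows of each level $j\in[j_-,j_+]$

**Convergence theory.** Let $2^b\le J$. One lemma concerns accuracy and the other concerns cost.

**Lemma 5.1.** Algorithm 2 is $K$-accurate.

**Lemma 5.2.** For every fixed sequence of test answers, Algorithm 2 is an oblivious method of cost $\mathcal O(nKJ/2^b)$.

**Theorem 5.3.** For $0\le b\le\log_2J$, the least cost of a $K$-accurate method with $b$ tests is $\Theta(nKJ/2^b)$, with absolute constants.

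*Proof.* The two lemmas give the upper bound. For a $K$-accurate method, each of the first $J$ terms on the left of (4) is at least $2^j\cdot\frac34\cdot\frac{t_j\ln2}2=\frac{3\ln2}8K$. Hence $T\ge\frac{3\ln2}{64\pi}\,nKJ/2^b$. ∎

**Discussion.** To match a method that knows $\mu$ up to a constant factor, $\log_2J-\mathcal O(1)$ tests are necessary and $\lfloor\log_2J\rfloor$ are sufficient. This number is doubly logarithmic in the range of the condition number. Moreover, $b$ comparisons of gradient norms, which the method computes anyway, are worth as much as $b$ bits of arbitrary advice, up to a constant factor in cost.

---

# Supplementary Material

## A Auxiliary Lemmas

The following three facts are standard. The first is the variance bound used in [1, 11].

**Lemma A.1.** Let $\mathcal B^k=f(w^k)-f(x^k)-\langle\nabla f(x^k),w^k-x^k\rangle\ge0$. Then $\mathrm E_k[g^k]=\nabla f(x^k)$ and $\mathrm E_k\|g^k-\nabla f(x^k)\|^2\le2L\mathcal B^k$.

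*Proof.* Unbiasedness is immediate. The variance is at most $\mathrm E_k\|\nabla f_i(x^k)-\nabla f_i(w^k)\|^2$. By [15, Theorem 2.1.5], each convex $L$-smooth $f_i$ satisfies

$$\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2L\big(f_i(w)-f_i(x)-\langle\nabla f_i(x),w-x\rangle\big).$$

Average this over $i$. ∎

**Lemma A.2.** For $S>0$ and $z\in\mathbb C$,

$$\int\ln|s-z|\,d\alpha_S(s)\ge\ln\frac S2,\qquad\int\ln\sqrt{1+s^2}\,d\alpha_S(s)\le\ln\frac S2+\frac1S .$$

*Proof.* The law $\alpha_S$ is that of $S\cos\varphi$ with $\varphi$ uniform on $[0,2\pi]$. Write $z=\frac S2(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then

$$|S\cos\varphi-z|=\tfrac S2\,|\zeta|\,|1-e^{\mathrm i\varphi}/\zeta|\,|1-e^{-\mathrm i\varphi}/\zeta|.$$

By Jensen's formula, the logarithms of the last two factors have mean zero. The first integral thus equals $\ln\frac S2+\ln|\zeta|$. For $z=\mathrm i$ we have $\ln|\zeta|=\operatorname{arsinh}(1/S)\le1/S$, which gives the second claim. ∎

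**Lemma A.3** (Gauss quadrature [19, §§3.3–3.4]). Let $\nu$ be a probability measure with infinite support contained in a compact interval $I$. For every $\bar N$ there are nodes $\lambda_0,\dots,\lambda_{\bar N}\in I$ and positive weights $\nu_0,\dots,\nu_{\bar N}$ such that $\sum_l\nu_lu(\lambda_l)=\int u\,d\nu$ for all polynomials $u$ of degree at most $2\bar N+1$.

## B Proofs for Algorithm 1 (`B-Katyusha`)

### B.1 Proof of Lemma 3.1

We drop the superscript $k$. Since $x-v=(y-v)+\eta g$,

$$\langle g,y-v\rangle=\frac1{2\eta}\big(\|x-v\|^2-\|y-v\|^2-\|y-x\|^2\big).$$

By smoothness,

$$f(y)\le f(x)+\langle g,v-x\rangle+\langle g,y-v\rangle+\langle\nabla f(x)-g,y-x\rangle+\frac L2\|y-x\|^2 .$$

We have $\frac1{2\eta}-\frac L2=L$, and

$$\langle\nabla f(x)-g,y-x\rangle-L\|y-x\|^2\le\frac1{4L}\|g-\nabla f(x)\|^2.$$

Combining these relations with Lemma A.1 gives

$$\mathrm E_k\Big[f(y)+\frac1{2\eta}\|y-v\|^2\Big]\le f(x)+\langle\nabla f(x),v-x\rangle+\frac{\mathcal B}2+\frac1{2\eta}\|x-v\|^2 .$$

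Finally, by convexity and $\tau\le\frac12$,

$$\begin{aligned}f(x)+\langle\nabla f(x),v-x\rangle&=(1-\tau)\big(f(w)-\mathcal B\big)+\tau\big(f(x)+\langle\nabla f(x),x^*-x\rangle\big)\\&\le(1-\tau)f(w)+\tau f^*-\frac{\mathcal B}2 .\end{aligned}$$

Substitute this and subtract $f^*$. ∎

### B.2 Proof of Lemma 3.2

The coin is independent of $y^k$, so

$$\mathrm E_k[\mathcal W^{k+1}]=(1-p)\mathcal W^k+p\,\mathrm E_k[f(y^k)-f^*].\tag{6}$$

Let $\widetilde{\mathcal K}=\frac p{2\eta}\|y^k-w^k\|^2$. Multiplying Lemma 3.1 with $\tau=0$ by $p$ and using (6) gives $\mathrm E_k[\mathcal W^{k+1}+\widetilde{\mathcal K}]\le\mathcal E^k$.

The vector $x^{k+1}-w^{k+1}$ equals $(1-\theta_k)(y^k-w^k)$ with probability $p$, and $y^k-w^k$ otherwise. Therefore

$$\mathrm E_k[\mathcal K^{k+1}]=\big(1-p+p(1-\theta_k)^2\big)\mathrm E_k[\widetilde{\mathcal K}]\le(1-p\theta_k)\,\mathrm E_k[\widetilde{\mathcal K}].$$

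It follows that $(1+p\theta_k)\mathrm E_k[\mathcal K^{k+1}]\le\mathrm E_k[\widetilde{\mathcal K}]$, which proves the claim. ∎

### B.3 Proof of Lemma 3.3

For both outcomes of the coin,

$$x^{k+1}-(1-\theta)w^{k+1}=y^k-(1-\theta)w^k .$$

With $v=(1-\theta)w^k+\theta x^*$, we therefore have $\mathcal Z_\theta^{k+1}=\frac p{2\eta}\|y^k-v\|^2$ and $\mathcal Z^k_\theta=\frac p{2\eta}\|x^k-v\|^2$. Multiply Lemma 3.1 with $\tau=\theta$ by $p$ and use (6). ∎

### B.4 Proof of Lemma 3.4

Let the window consist of iterations $a,\dots,a+\ell-1$, with $\theta=2^{-j}$ and $p\theta\ell=16$. Summing Lemma 3.2 over the window gives

$$p\theta\sum_{k=a+1}^{a+\ell}\mathrm E_a[\mathcal K^k]\le\mathcal E^a .$$

Summing Lemma 3.3 and using $p\theta\le1$ gives

$$p\theta\sum_{k=a+1}^{a+\ell}\mathrm E_a[\mathcal W^k]\le\mathrm E_a[\mathcal W^{a+\ell}]+p\theta\sum_{k=a}^{a+\ell-1}\mathrm E_a[\mathcal W^k]\le\mathcal W^a+\mathcal Z_\theta^a .$$

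Since $\|w^a-x^*\|^2\le2\mathcal W^a/\mu$ and $\theta^2\kappa\le n$,

$$\mathcal Z^a_\theta\le2\mathcal K^a+\frac{p\theta^2}\eta\|w^a-x^*\|^2\le2\mathcal K^a+\frac{6\theta^2\kappa}n\mathcal W^a\le2\mathcal K^a+6\mathcal W^a .$$

By Lemma 3.2, $\mathrm E_a[\mathcal E^k]$ is nonincreasing for $k\ge a$. Hence

$$16\,\mathrm E_a[\mathcal E^{a+\ell}]\le p\theta\sum_{k=a+1}^{a+\ell}\mathrm E_a[\mathcal E^k]\le8\mathcal W^a+3\mathcal K^a\le8\mathcal E^a .\qquad∎$$

## C Proofs for the Lower Bound

### C.1 Proof of Lemma 4.2

Assume first that $n\ge2$.

*One planar block.* For $\lambda\in(0,1]$, let $\Pi_0$ and $\Pi$ be the orthogonal projections of $\mathbb R^2$ onto the lines spanned by $e_1$ and by $(\sqrt{1-\lambda},\sqrt\lambda)$, respectively. Take $x^0=0$, $x^*=-\rho e_2$ with $\rho>0$, and

$$f_{i^\circ}(x)=\frac L2\|\Pi(x-x^*)\|^2,\qquad f_i(x)=\frac L2\|\Pi_0(x-x^*)\|^2\quad(i\ne i^\circ).$$

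These functions are convex and $L$-smooth. The Hessian of $f$ has trace $L$ and determinant $L^2(n-1)\lambda/n^2$. Its smallest eigenvalue is at least the determinant divided by the trace, and so is at least $L\lambda/(2n)$. The initial gap is $f(x^0)-f^*=L\lambda\rho^2/(2n)$.

*The polynomial.* A call at $v$ to a component with projection $\Pi'$ returns $\frac L{1+\gamma L}\Pi'(v-x^*)$. By induction on the calls, the output $v$ satisfies $v-x^*=A(x^0-x^*)$, where $A$ is the identity plus a linear combination of nonempty products of $\Pi_0$ and $\Pi$. The coefficients do not depend on $\lambda$ or $\rho$, and each product contains $\Pi$ at most $D$ times.

Since $\Pi_0e_2=0$, a product that begins or ends with $\Pi_0$ contributes nothing to $e_2^\top Ae_2$. By idempotence, every other product equals $\Pi(\Pi_0\Pi)^m$ for some $0\le m\le D-1$, and

$$e_2^\top\Pi(\Pi_0\Pi)^me_2=\lambda(1-\lambda)^m .$$

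Thus $e_2^\top Ae_2=q(\lambda)$ for a polynomial $q$ that depends only on the method's choices, with $\deg q\le D$ and $q(0)=1$. Consequently,

$$f(v)-f^*\ge\frac{L\lambda}{4n}\|v-x^*\|^2\ge\frac{L\lambda\rho^2}{4n}\,q(\lambda)^2=\frac{q(\lambda)^2}2\big(f(x^0)-f^*\big).$$

*The problem $P_j$.* Apply Lemma A.3 to the image of $\alpha_{S_j}$ under $s\mapsto1/(1+s^2)$. The nodes $\lambda_l$ lie in $[1/(1+S_j^2),1]$, and the weights $\nu_l$ sum to one. Let $P_j$ be the direct sum of the planar blocks with $\lambda=\lambda_l$ and $\rho^2=\nu_l/\lambda_l$. Its components are convex and $L$-smooth, and

$$\kappa\le2n(1+4^{j-1})\le4^jn.$$

The method acts on each block separately, with the same coefficients. Block $l$ carries a fraction $\nu_l$ of the initial gap. Since $\deg q^2\le2\bar N$, the error on $P_j$ is at least

$$\frac12\sum_l\nu_l\,q(\lambda_l)^2=\frac12\,\delta_j(q).$$

For $n=1$, use the one-dimensional blocks $f(x)=\frac{L\lambda}2(x+\rho)^2$ with the same nodes and the same $\rho$. With gradient calls, $v-x^*=q(\lambda)(x^0-x^*)$, where again $\deg q\le D$ and $q(0)=1$. The direct sum has $\kappa\le1+S_j^2\le4^j$ and error exactly $\delta_j(q)$. ∎

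### C.2 Proof of Lemma 4.3

Let $\phi(s)=q(1/(1+s^2))$. Because $q(0)=1$, the polynomial $(1+s^2)^D\phi(s)$ is monic of degree $2D$. Apply the first inequality of Lemma A.2 to each of its roots, and the second to the factor $(1+s^2)^D$. For every $S>0$ this gives

$$S\int\ln\phi(s)^2\,d\alpha_S(s)\ge-4D.\tag{7}$$

Write $\delta_j=\delta_j(q)$, which is positive. Take any levels $j_1<\dots<j_m$ with $\pi\delta_{j_a}<1$ for all $a$. Put $R_0=0$, $R_a=S_{j_a}$ and $S=R_m$. The sets

$$I_a=\{s:R_{a-1}\le|s|<R_a\},\qquad a=1,\dots,m,$$

partition $(-S,S)$.

The measure $\omega=S\alpha_S$ has density $1/(\pi\sqrt{1-s^2/S^2})$. This density is at least $1/\pi$, and $R_{a-1}\le R_a/2$, so

$$\omega(I_a)\ge R_a/\pi .$$

Since $R_a\le S$, the density of $\omega$ on $I_a$ is at most that of $R_a\alpha_{R_a}$. Hence

$$\int_{I_a}\phi^2\,d\omega\le R_a\delta_{j_a}.$$

Jensen's inequality on $I_a$ now yields

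$$\int_{I_a}\ln\phi^2\,d\omega\le\omega(I_a)\ln\frac{R_a\delta_{j_a}}{\omega(I_a)}\le\omega(I_a)\ln(\pi\delta_{j_a})\le\frac{R_a}\pi\ln(\pi\delta_{j_a}),$$

where the last step uses $\ln(\pi\delta_{j_a})<0$. Summing over $a$ and comparing with (7), we obtain

$$\sum_{a=1}^mS_{j_a}\ln\frac1{\pi\delta_{j_a}}\le4\pi D .$$

This bounds every finite sum of nonzero terms of the series, which proves the lemma. ∎

## D Proofs for Algorithm 2

For $m\ge9$ we have $\sigma\le\lfloor(m+\sigma)/2\rfloor\le2m/3$. Every round therefore has $j_-\le j<j+\sigma\le j_+\le J$, and (5) applies to $t_{j+\sigma}$.

### D.1 Proof of Lemma 5.1

Let $j^*=j(\kappa)\le J$. Among the classes containing the problem, $\mathcal P_{j^*}$ has the strictest target, so it suffices to meet that one. The inequalities

$$2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\le2L(f(x)-f^*)$$

show that $\operatorname{err}(w)$ and $\|\nabla f(w)\|^2/\|\nabla f(x^0)\|^2$ are within a factor $\kappa\le\bar\kappa$ of each other.

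Consider one round and write $t=t_{j+\sigma}$. If the test passes, then (5) and $\bar\kappa\ge8$ give

$$\operatorname{err}(w)\le\bar\kappa\,2^{-2t}\le2^{-t}/8 .$$

Thus $\operatorname{err}(\hat x)\le1$ at all times, and $\operatorname{err}(\hat x)\le2^{-t_{j_++1}}/8$ whenever $j_+<J$.

If the round has $j\ge j^*$, the problem lies in $\mathcal P_j$. By Theorem 3.5 and Markov's inequality, the test then fails with conditional probability at most $\bar\kappa\,2^{-4t}2^{2t}\le\bar\kappa^{-3}$. There are at most $b\le\bar\kappa$ rounds. So with probability at least $\frac78$ no such failure occurs, and the loop ends with $j_-\le j^*$.

Condition on an outcome of the loop with $j_-\le j^*$. If $j^*\le j_+$, Theorem 3.5 bounds the expected error of the final run by $2^{-t_{j^*}}/8$. If $j^*>j_+$, then $\hat x$ already satisfies this bound, and Lemma 3.2 preserves it in expectation. In either case, Markov's inequality shows that the target is missed with conditional probability at most $\frac18$. The total failure probability is at most $\frac14$. ∎

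### D.2 Proof of Lemma 5.2

Once the answers are fixed, all levels and run lengths are fixed, and so is the run that supplies $\hat x$. The method is then oblivious.

A round has expected cost at most

$$n+48n2^j\lceil4t_{j+\sigma}\rceil=\mathcal O(nK2^{-\sigma}).$$

After the round, the number of remaining levels is either $\lfloor(m+\sigma)/2\rfloor$ or $\lceil(m+\sigma)/2\rceil-1$. In both cases the new value $m'$ satisfies $m'\le(m+\sqrt m)/2<m$. The values of $m$ are therefore distinct, and all rounds together cost

$$\mathcal O\Big(nK\sum_{m\ge9}2^{-\lfloor\sqrt m\rfloor}\Big)=\mathcal O(nK).$$

The same inequality gives $\sqrt{m'}\le(\sqrt m+\frac12)/\sqrt2$. After $b$ rounds, $\sqrt m\le\sqrt{J/2^b}+\frac54$. If the loop stops earlier, then $m\le8$. Since $2^b\le J$, in both cases $\mathcal O(J/2^b)$ levels remain. Each contributes $\mathcal O(n2^jt_j)=\mathcal O(nK)$ to the cost of the final run. ∎
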